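# An $\ell_1$-Merit Function SQP Method Using a Near-Optimal Number of Full Order Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of expensive simulations needed by a line-search sequential quadratic programming (SQP) method that works with models of tunable accuracy. For such a method, Grundvig and Heinkenschloss proved that the first-order residuals tend to zero, provided that a model refinement loop is uniformly bounded. We modify the method so that this proviso is unnecessary, and we allow optimization variables in a Hilbert space. For reduced order models built from state and adjoint snapshots, we then show that the iterates converge and that accuracy $\varepsilon$ is reached with $o(\log(1/\varepsilon))$ full order solves. For analytic problems, the limit may be degenerate and need not be isolated. The count is governed by the singular values of the linearized snapshot map. When these decay algebraically or exponentially, its order is optimal among all deterministic methods that use such models. At nondegenerate limits it is within a factor of two or three, respectively, of the lower bound.

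## 1 Introduction

We study how many models a line-search SQP method with $\ell_1$-merit function must construct to solve
$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1.1}$$
Here $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^m$ are smooth functions on an open convex subset $\Omega$ of a real Hilbert space $\mathcal X$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$, and criticality is measured by
$$\chi(x)=\min_\lambda\|\nabla f(x)-c'(x)^*\lambda\|+\|c(x)\|_1^{1/2}.$$

The application we have in mind is
$$f(x)=\widehat f(y(x),x),\qquad c(x)=\widehat c(y(x),x),\qquad R(y(x),x)=0, \tag{1.2}$$
where the last equation, the full order model (FOM), is a partial differential equation (PDE) or its discretization. A reduced order model (ROM) looks for the state in the span of previously computed FOM solutions, called snapshots. The number of snapshots therefore determines both the simulation effort and the size of the ROM.

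Our starting point is the work of Grundvig and Heinkenschloss [11]. Their SQP method uses models whose error bounds contain unknown constants. They prove that the first-order residuals tend to zero for $\mathcal X=\mathbb R^n$ [11, Thm. 3.2, Cor. 3.3]. This requires uniformly smooth models, relative error conditions on the derivatives and the constraint values, and a uniform bound on the number of refinements per iteration. For ROMs they refer to a separate proof of that bound. The result gives neither convergence of the iterates nor a bound on the total number of models. Their ROMs also contain sensitivities, and they note that this ties the ROM size to $n$.

We change the refinement rule and obtain their conclusion under the classical SQP assumptions on $f$ and $c$, without any of these three requirements. Our main result, Theorem 3.6, concerns models that accumulate state and adjoint snapshots and need no sensitivities. It applies if the iterates accumulate at a point where the problem is either nondegenerate, or analytic with a Fredholm Hessian. Let $\mu_1\ge\mu_2\ge\dots$ be the singular values of the derivative of the snapshot map at that point. The number of snapshots needed for $\chi\le\varepsilon$ obeys the following bounds.

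| Singular values | Number of snapshots |
|---|---|
| $\mu_i\to0$ | $o(\log(1/\varepsilon))$ |
| $\mu_i=O(i^{-a})$ | $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ |
| $\mu_i=O(\exp(-bi^\kappa))$ | $O(\log^{1/(1+\kappa)}(1/\varepsilon))$ |
| finite rank, e.g., $\mathcal X=\mathbb R^n$ | $O(\log\log(1/\varepsilon))$ |

Theorem 3.7 gives matching lower bounds for the second and third rows. For comparison, a space that approximates a linear snapshot map with $\mu_i=i^{-a}$ to accuracy $\varepsilon$ on the whole unit ball has dimension at least $\varepsilon^{-1/a}-1$.

Line-search SQP with the $\ell_1$-merit function is due to Han [13]. Accuracy conditions tied to the progress of the iteration appear in [6], [17], [26]. They are used with ROMs in [15], [16], [22], [24], and with neural surrogates in [12]. The idea of skipping unnecessary enrichments appears in [2]. These papers establish convergence or demonstrate savings numerically, but to our knowledge they contain no counts of the above kind. Bounds of order $\varepsilon^{-2}$ are known for SQP with exact functions [7] and, up to a logarithm, for composite problems with known error levels [9]. Our bound of that order in Section 2 is only a preparatory step.

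The closest superlinear results are of two types. Krylov methods converge superlinearly for compact perturbations of the identity [25], with bounds given by products of singular values [20], and Broyden-type methods do so near nonsingular solutions [10]. Subspace methods for eigenvalue optimization converge superlinearly at nondegenerate optimizers with finitely many parameters [14]. Our theorem carries the product bounds of the linear theory over to a globalized method for nonlinear, constrained, and possibly degenerate problems. Its proof uses the volume of a snapshot sequence, as in the analysis of greedy reduced bases [8], [18], together with the Taylor expansion of determinants from [5].

Section 2 states the algorithm and proves global convergence for general models. Section 3 counts snapshots and proves the lower bound. Section 4 verifies the model assumptions for projection-based ROMs and applies the results to control problems.

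## 2 $\ell_1$-Merit Function SQP with Refinement on Demand

### 2.1 Models

A model assigns to $x\in\Omega$ an error indicator $e(x)\in[0,\infty]$ and, if this is finite, approximations $\tilde f(x),\tilde c(x),g(x),A(x)$ of $f(x),c(x),\nabla f(x),c'(x)$. Models need not be continuous, and $g,A$ need not be the derivatives of $\tilde f,\tilde c$.

**Assumptions 2.1.**

i) There is a constant $M$, unknown to the algorithm, such that for every model and every $x$ with $e(x)\le1$,
$$
\begin{aligned}
|f(x)-\tilde f(x)|+\|c(x)-\tilde c(x)\|_1&\le Me(x)^2,\\
\|\nabla f(x)-g(x)\|+\|c'(x)-A(x)\|&\le Me(x).
\end{aligned}\tag{2.1}
$$

ii) For all $\xi\in\Omega$ and $\tau>0$, a model with $e(\xi)\le\tau$ can be constructed.

The square in (2.1) is a normalization. With the function error bounds $e^f,e^c$ of [11], and any $e^g$ that bounds the derivative errors up to a constant, one can take $e=(e^f+e^c)^{1/2}+e^g$.

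The procedure $\mathrm{Refine}(\xi,\tau)$ does nothing if the current model satisfies $e(\xi)\le\tau$. Otherwise it replaces the current model by one that does.

### 2.2 Algorithm

Given model data at an iterate and a positive definite operator $H$, the step and the multiplier solve
$$Hs-A^*\lambda=-g,\qquad As=-\tilde c. \tag{2.2}$$
We write $\sigma_{\min}(A)=\min_{\|v\|=1}\|A^*v\|$.

**Algorithm 1.** Choose $x_0$, an initial model, $c_A\in(0,1)$, $\sigma,\rho>0$, and $\eta\in(0,1]$. Iteration $k=0,1,\dots$ proceeds as follows.

1. Evaluate the current model at $x_k$ and store the result as $(\tilde f,\tilde c,g,A,e)$. If $e>\eta\min\{1,\sigma_{\min}(A)\}$, go to Step 7.
2. Choose $H$ and solve (2.2). If $\rho<\|\lambda\|_\infty+\sigma$, set $\rho=\|\lambda\|_\infty+2\sigma$. Set $\pi=(\langle s,Hs\rangle+\sigma\|\tilde c\|_1)^{1/2}$ and $\alpha=1$. If $\pi+e=0$, stop.
3. If $e>\eta\alpha\pi$, go to Step 7.
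4. Set $\xi=x_k+\alpha s$ and call $\mathrm{Refine}(\xi,\eta\min\{1,\alpha\pi\})$. Let $\tilde f^+,\tilde c^+$ be the values of the current model at $\xi$.
5. Set $d=c_A\alpha\pi^2$. If $\tilde f^++\rho\|\tilde c^+\|_1>\tilde f+\rho\|\tilde c\|_1-d$, halve $\alpha$ and go to Step 3.
6. Set $x_{k+1}=\xi$ and label the present values of all quantities with the subscript $k$. Halve $\eta$ if $k\ge1$ and
$$|\tilde f_k-\tilde f^+_{k-1}|+\rho_k\|\tilde c_k-\tilde c^+_{k-1}\|_1>\tfrac14(d_{k-1}+d_k). \tag{2.3}$$
Iteration $k$ is now *completed*. Start iteration $k+1$.
7. Call $\mathrm{Refine}(x_k,\frac12\min\{1,e\})$ and go to Step 1.

An infinite indicator in Step 1 leads directly to Step 7. Each execution of Step 1 begins a *pass*.

Two differences from [11] matter. First, a refinement at a trial point leaves the stored data and the direction $s$ unchanged, which prevents an endless cycle of new models and new trial points. Second, the effect of a model change on the merit function is tested afterwards in (2.3). This replaces the forcing sequence and the error exponent that [11] adopts from [17].

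### 2.3 Convergence

We use the classical assumptions for SQP with exact functions; compare [11, Assumptions 2.1].

**Assumptions 2.2.**

i) The iterates and trial points lie in $\Omega$, and $\nabla f$ and $c'$ are Lipschitz continuous on $\Omega$.

ii) The values $f(x_k)$ are bounded below, and $c(x_k)$, $c'(x_k)$, $\nabla f(x_k)$ are bounded.

iii) $\sigma_{\min}(c'(x_k))\ge\sigma_0>0$ for all $k$.

iv) All $H$ are self-adjoint and satisfy $h_lI\preceq H\preceq h_uI$ with fixed $0<h_l\le h_u$.

Assumptions 2.1 and 2.2 are in force throughout this subsection. The letter $C$ denotes positive constants that depend only on $m$, $f(x_0)$, the algorithm parameters, and the bounds in these assumptions. We denote the least-squares multiplier by $\lambda^\circ(x)=(c'(x)c'(x)^*)^{-1}c'(x)\nabla f(x)$.

**Lemma 2.3.** *In every pass that reaches Step 2, system (2.2) has a unique solution. Moreover, $\|\lambda\|,\pi,\rho\le C$, $\|s\|\le C\pi$, and*
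$$\chi(x_k)\le\|\nabla f(x_k)-c'(x_k)^*\lambda\|+\|c(x_k)\|_1^{1/2}\le C(\pi+e), \tag{2.4}$$
$$\pi\le C(\chi(x_k)+e). \tag{2.5}$$

**Proof.** Step 1 ensures $e\le\min\{1,\sigma_{\min}(A)\}$. Hence $g,A,\tilde c$ are bounded, and
$$\sigma_0\le\sigma_{\min}(A)+Me\le(1+M)\sigma_{\min}(A).$$
The solution $\lambda=(AH^{-1}A^*)^{-1}(AH^{-1}g-\tilde c)$, $s=H^{-1}(A^*\lambda-g)$ is therefore unique and bounded. This also bounds $\pi$ and $\rho$, and $h_l\|s\|^2\le\pi^2$.

By (2.1) and (2.2),
$$\|\nabla f(x_k)-c'(x_k)^*\lambda\|\le\|Hs\|+Ce,\qquad \|c(x_k)\|_1\le\pi^2/\sigma+Me^2,$$
which gives (2.4). The multiplier $\lambda^\circ=\lambda^\circ(x_k)$ is bounded, and (2.2) implies
$$\langle s,Hs\rangle=-\langle g-A^*\lambda^\circ,s\rangle+(\lambda^\circ-\lambda)^T\tilde c.$$
Put $u=\chi(x_k)+e$. Then $\|g-A^*\lambda^\circ\|\le Cu$ and $\|\tilde c\|_1\le Cu^2$. Thus $\pi^2\le Cu\pi+Cu^2$, which gives (2.5). $\square$

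**Lemma 2.4.** *Throughout the algorithm, $\alpha\ge1/C$ and $\eta\ge1/C$. The parameters $\rho$ and $\eta$ change at most $C$ times.*

**Proof.** By (2.2) and the choice of $\rho$,
$$\langle g,s\rangle-\rho\|\tilde c\|_1=-\langle s,Hs\rangle-\lambda^T\tilde c-\rho\|\tilde c\|_1\le-\pi^2.$$
In Step 5, the indicators of the data at $x_k$ and at $\xi$ are both at most $\min\{1,\alpha\pi\}$. Taylor's theorem for $f$ and $c$, together with (2.1), yields
$$\tilde f^+\le\tilde f+\alpha\langle g,s\rangle+C\alpha^2\pi^2,\qquad \|\tilde c^+\|_1\le(1-\alpha)\|\tilde c\|_1+C\alpha^2\pi^2.$$
So the model merit value decreases by at least $\alpha\pi^2-C\alpha^2\pi^2$, and $\alpha$ is halved only if $\alpha>(1-c_A)/C$.

Let $\eta_k$ be the value of $\eta$ used during iteration $k$. Since $\eta_k\le\eta_{k-1}$ and $\alpha^2\pi^2\le d/c_A$, Steps 3 and 4 and (2.1) bound the left side of (2.3) by $C\eta_{k-1}^2(d_{k-1}+d_k)$. A halving in iteration $k$ thus requires $\eta_{k-1}\ge1/C$, and it leaves $\eta_{k+1}\ge\eta_{k-1}/4$. This proves both claims about $\eta$. Finally, $\rho$ is bounded, and each change increases it by at least $\sigma$. $\square$

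The next lemma shows that the algorithm never asks for much more accuracy than the current residual warrants. All later counts rest on it.

**Lemma 2.5.** *Every call $\mathrm{Refine}(\xi,\tau)$ in iteration $k$ satisfies $0<\tau\le1$ and*
$$\chi(x_k)+\|\xi-x_k\|\le C\tau. \tag{2.6}$$
*If $\chi(x_k)>0$, iteration $k$ is completed. In a completed iteration, every requested tolerance satisfies $\pi_k\le C\tau$, and the squares of these tolerances sum to at most $C(\pi_{k-1}^2+\pi_k^2)$, where $\pi_{-1}=1$.*

**Proof.** Step 7 is reached only with $e>0$, and Step 4 only with $\pi>0$. Hence $0<\tau\le1$. Let $\bar e=\min\{1,e\}$ in the pass that makes the call. There are three cases.

(a) Step 7 is reached from Step 1. Then either $e>\eta$, or $e\le1$ and $e>\eta(\sigma_0-Me)$. In both situations $\tau=\bar e/2\ge1/C$ by Lemma 2.4.

(b) Step 7 is reached from Step 3. Then $\tau=e/2$ and $\pi<e/(\eta\alpha)\le C\tau$.

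(c) The call is made in Step 4. Then $e\le\pi\le C\tau$, because $\pi\le C$ and $\alpha,\eta\ge1/C$.

Using boundedness of $\chi(x_k)$ in case (a), and Lemma 2.3 in the other cases, we get
$$\chi(x_k)+\bar e+\|\xi-x_k\|\le C\tau. \tag{2.7}$$

A pass makes at most $C$ calls by Lemma 2.4, and $\bar e$ is at least halved from one pass to the next. If $\chi(x_k)>0$, then (2.7) limits the number of passes, and (2.4) excludes a stop in Step 2. So the iteration is completed.

In a completed iteration, $e_k\le\bar e$ for every pass. Hence (2.5) and (2.7) give $\pi_k\le C\tau$. The tolerances of the last pass are at most $\pi_k$. Those of an earlier pass are at most $C\bar e$, by (a) and (b). The first pass has $\bar e\le\pi_{k-1}$, by Step 4 of the preceding iteration if $k\ge1$. Summing a geometric series proves the last claim. $\square$

**Theorem 2.6.** *Let Assumptions 2.1 and 2.2 hold. Then*
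$$\sum_k\big(\|\nabla f(x_k)-c'(x_k)^*\lambda_k\|^2+\|c(x_k)\|_1\big)\le C,\qquad \sum\tau^2\le C, \tag{2.8}$$
*where the sums extend over all completed iterations and over all tolerances requested in them. Either some iterate satisfies $\chi(x_k)=0$, or the sequence of iterates is infinite and*
$$\lim_{k\to\infty}\|\nabla f(x_k)-c'(x_k)^*\lambda_k\|=0,\qquad\lim_{k\to\infty}\|c(x_k)\|_1=0.$$
*At most $C\varepsilon^{-2}$ iterations and model constructions precede the first iterate with $\chi(x_k)\le\varepsilon$.*

**Proof.** For completed iterations define $\Psi_k=\tilde f_k+\rho_k\|\tilde c_k\|_1-d_k/4$. Since $e_k\le\pi_k$,
$$|\Psi_k-f(x_k)|\le C\pi_k^2. \tag{2.9}$$
In particular, $\Psi_k$ is bounded below. Suppose that $\rho_{k+1}=\rho_k$ and that $\eta$ is not halved in iteration $k+1$. Then Step 5 and the failure of (2.3) give
$$\tilde f_{k+1}+\rho_k\|\tilde c_{k+1}\|_1\le\tilde f_k+\rho_k\|\tilde c_k\|_1-d_k+\tfrac14(d_k+d_{k+1}),$$
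that is,
$$\Psi_{k+1}\le\Psi_k-d_k/2\le\Psi_k-\pi_k^2/C. \tag{2.10}$$
By Lemma 2.4, there are at most $C$ other indices $k$. For them, (2.10) holds with an additional term $C$, because $\rho_k$, $\tilde c_k$, and the left side of (2.3) are bounded.

Summation gives $\sum_k\pi_k^2\le C$. All claims now follow from (2.4) and Lemma 2.5. $\square$

## 3 $\ell_1$-Merit Function SQP with Snapshot-Based Models

We now consider models that retain everything computed so far. In Section 4, the snapshot $z(x)$ will consist of the state and the adjoints at $x$.

**Assumptions 3.1.** There are a Hilbert space $\mathcal Z$ and a map $z:\Omega\to\mathcal Z$ with the following properties.

i) Whenever $\mathrm{Refine}(\xi,\tau)$ replaces the model, it computes one snapshot $z(\xi)$.

ii) After $j\ge0$ snapshots at $\xi_1,\dots,\xi_j$, the model satisfies, for all $x\in\Omega$,
$$\min\{1,e(x)\}\le M\operatorname{dist}(z(x),V_j),\qquad V_j=\operatorname{span}\{z(\xi_1),\dots,z(\xi_j)\}.$$

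In particular, $e(\xi_j)=0$ once the $j$th snapshot is available, so Assumption 2.1(ii) holds. Let $\tau_j$ be the tolerance of the call that triggered this snapshot. The preceding model had $e(\xi_j)>\tau_j$, and $\tau_j\le1$. Hence
$$\operatorname{dist}(z(\xi_j),V_{j-1})\ge\tau_j/M. \tag{3.1}$$

Let $N(\varepsilon)$ be the number of snapshots computed before the first iterate with $\chi(x_k)\le\varepsilon$ is accepted. If some iterate has $\chi(x_k)=0$, then $N(\varepsilon)$ is bounded. We exclude this case. In Sections 3.1 and 3.2, Assumptions 2.1, 2.2, and 3.1 are in force. Constants may now depend on the problem and on the run, but not on $k,j,N,\tau$, or $\varepsilon$.

### 3.1 Convergence of the Iterates

Suppose that $x_*\in\Omega$ is an accumulation point of the iterates. Then $c'(x_*)$ is surjective by Assumption 2.2(iii). Near $x_*$, the map $\lambda^\circ$ is therefore Lipschitz continuous and $\chi$ is continuous. Theorem 2.6 gives $\chi(x_*)=0$. Put $w_*=(x_*,\lambda^\circ(x_*))$, and let $G=\nabla\mathcal L$ be the gradient with respect to $w=(x,\lambda)$. Thus $G(w_*)=0$.

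**Assumptions 3.2.**

i) The iterates have an accumulation point $x_*\in\Omega$.

ii) Near $x_*$, one of the following holds.

- (a) The functions $f,c$ are $C^2$, $z'$ is Lipschitz continuous, and $G'(w_*)$ is invertible.
- (b) The functions $f,c$ are real analytic, $z$ is $C^\infty$, and $\nabla^2_{xx}\mathcal L(w_*)$ is a Fredholm operator.

iii) The operator $T=z'(x_*)$ is compact.

If $\mathcal X=\mathbb R^n$, the Fredholm and compactness conditions hold automatically. We denote the singular values of $T$ by $\mu_1\ge\mu_2\ge\dots$, with $\mu_i=0$ beyond the rank of $T$. Assumptions 3.2 are in force until the end of Section 3.2.

In both cases, $G'(w_*)$ is self-adjoint and Fredholm. Let $\mathcal N$ be its kernel, $n_0=\dim\mathcal N<\infty$, and $\Pi$ the orthogonal projection onto $\mathcal N$. The next lemma is the reduction of Simon [23]. We include the argument because we need both of its conclusions.

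**Lemma 3.3.** *There are $\theta\in[\frac12,1)$ and a smooth map $W$, defined near $0\in\mathcal N$ with $W(0)=w_*$, such that for all $w$ near $w_*$,*
$$\|w-W(\Pi(w-w_*))\|\le C\|G(w)\|, \tag{3.2}$$
$$|\mathcal L(w)-\mathcal L(w_*)|\le C\|G(w)\|^{1/\theta}. \tag{3.3}$$
*If $n_0=0$, one can take $\theta=\frac12$.*

**Proof.** The map $w\mapsto G(w)+\Pi(w-w_*)$ has the invertible derivative $G'(w_*)+\Pi$ at $w_*$. Let $W$ be its local inverse, which is $C^1$ in case (a) and analytic in case (b). With $\zeta=\Pi(w-w_*)$, we have $w=W(\zeta+G(w))$. This proves (3.2).

It follows that $\|G\|\le C\|G(w)\|$ on the segment from $w$ to $W(\zeta)$. Hence $\ell=\mathcal L\circ W|_{\mathcal N}$ satisfies
$$|\mathcal L(w)-\ell(\zeta)|\le C\|G(w)\|^2,\qquad\|\nabla\ell(\zeta)\|\le C\|G(w)\|.$$
If $n_0=0$, this is (3.3) with $\theta=\frac12$. Otherwise $\ell$ is an analytic function of finitely many variables. For such a function, the Łojasiewicz inequality [19] provides $\theta\in[\frac12,1)$ with $|\ell(\zeta)-\ell(0)|^\theta\le C\|\nabla\ell(\zeta)\|$ near $0$. Since $1/\theta\le2$, (3.3) follows. $\square$

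Set $\gamma=(1-\theta)/\theta\in(0,1]$. We apply the usual finite-length argument (see [1], and [4] for SQP methods) to the sequence $\Psi_k$.

**Lemma 3.4.** *The iterates converge to $x_*$, and $\|x_k-x_*\|\le C\pi_k^\gamma$ for all large $k$.*

**Proof.** Inequality (2.10) holds for all large $k$, and $\pi_k>0$. By (2.9), a subsequence of $\Delta_k=\Psi_k-f(x_*)$ tends to zero. Thus $\Delta_k$ is eventually positive and decreases to zero.

On a small ball around $x_*$, of radius $\delta$, we have $\|G(x,\lambda^\circ(x))\|\le\chi(x)$. There, (3.3) implies
$$|f(x)-f(x_*)|\le C\chi(x)^{1/\theta}+C\|c(x)\|_1\le C\chi(x)^{1/\theta}.$$
If $k$ is large and $x_k$ lies in this ball, (2.4) and (2.9) give $\Delta_k\le C\pi_k^{1/\theta}$. By concavity and (2.10),
$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}(\Delta_k-\Delta_{k+1})\ge\pi_k/C\ge\|x_{k+1}-x_k\|/C_1$$
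with a constant $C_1$.

Choose a large $k_1$ with $\|x_{k_1}-x_*\|+C_1\Delta_{k_1}^{1-\theta}<\delta$. By induction, all later iterates stay in the ball, and their steps are summable. Hence $x_k\to x_*$ and $\|x_k-x_*\|\le C_1\Delta_k^{1-\theta}\le C\pi_k^\gamma$. $\square$

### 3.2 Number of Snapshots

Degeneracy enters the count through the quantities
$$\mathcal I=\{\mathbf i\in\mathbb N_0^{n_0}:\gamma|\mathbf i|\le1\},\qquad D_0=|\mathcal I|,\qquad D=\sum_{\mathbf i\in\mathcal I}(1-\gamma|\mathbf i|).$$
For $n_0=0$, the set $\mathcal I$ consists of the empty multi-index. Thus $D=1$ if $n_0=0$, and more generally if $\theta=\frac12$. We also set $p=\lfloor1/\gamma\rfloor+1$ and $\beta=\gamma p-1\in(0,\gamma]$.

The volume $\|v_1\wedge\dots\wedge v_N\|$ of vectors in a Hilbert space is the product of the distances of each vector from the span of its predecessors. Consequently, if the vectors are split into groups, their volume is at most the product of the volumes of the groups. In addition, the $l$th exterior power of $T$ has norm $\mu_1\cdots\mu_l$, so
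$$\|Tr_1\wedge\dots\wedge Tr_l\|\le\mu_1\cdots\mu_l\,\|r_1\|\cdots\|r_l\|. \tag{3.4}$$

**Lemma 3.5.** *There are $K\ge1$ and $\bar\tau\in(0,1)$ with the following property. If $0<\varepsilon\le\tau\le\bar\tau$, and if there are $N>D_0$ snapshots with $\tau_j\in[\varepsilon,\tau]$, then*
$$\varepsilon^D\le K^N\prod_{i=1}^{N-D_0}\max\{\mu_i,\tau^\beta\}. \tag{3.5}$$

**Proof.** We first expand a single snapshot. Suppose that snapshot $j$ is computed in iteration $k$. Each iteration requests finitely many positive tolerances. For small $\bar\tau$, the condition $\tau_j\le\bar\tau$ therefore forces $k$ to be large enough for Lemmas 3.3 and 3.4 to apply.

Let $X$ be the $x$-component of $W$, and define
$$w=(x_k,\lambda^\circ(x_k)),\qquad\zeta_j=\Pi(w-w_*),\qquad r_j=\xi_j-X(\zeta_j).$$
Lemma 2.5, Lemma 3.4, and (3.2) give
$$\|\zeta_j\|\le C\|x_k-x_*\|\le C\tau_j^\gamma,\qquad\|r_j\|\le\|\xi_j-x_k\|+C\chi(x_k)\le C\tau_j.$$
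Both $\xi_j$ and $X(\zeta_j)$ lie within $C\tau_j^\gamma$ of $x_*$. Since $z'$ is Lipschitz continuous there,
$$z(\xi_j)=z(X(\zeta_j))+Tr_j+O(\tau_j^{1+\gamma}).$$
Identify $\mathcal N$ with $\mathbb R^{n_0}$, and let $z_{\mathbf i}\in\mathcal Z$ be the Taylor coefficients of $z\circ X$ at $0$. The Taylor polynomial of degree $p-1$ has index set $\mathcal I$ and remainder $O(\|\zeta_j\|^p)=O(\tau_j^{1+\beta})$. Therefore
$$\frac{z(\xi_j)}{\tau_j}=\sum_{\mathbf i\in\mathcal I}\frac{\zeta_j^{\mathbf i}}{\tau_j}\,z_{\mathbf i}+T\frac{r_j}{\tau_j}+q_j, \tag{3.6}$$
where, for $\tau_j\in[\varepsilon,\tau]$,
$$\frac{|\zeta_j^{\mathbf i}|}{\tau_j}\le C\varepsilon^{-(1-\gamma|\mathbf i|)},\qquad\frac{\|r_j\|}{\tau_j}\le C,\qquad\|q_j\|\le C\tau^\beta.$$

Now form the wedge product of the $N$ vectors (3.6) in chronological order. The predecessors of the vector with index $j$ lie in $V_{j-1}$. By (3.1), the product has norm at least $M^{-N}$.

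On the other hand, multilinearity expands the product into $(D_0+2)^N$ terms. A term vanishes if it contains the same $z_{\mathbf i}$ twice. Consider any other term. It has $h\le D_0$ factors of the first kind in (3.6), $l$ factors of the second kind, and $N-h-l$ remainders. The factors of the first kind have distinct multi-indices, so they contribute at most $C\varepsilon^{-D}$. By (3.4), the norm of the term is at most
$$C^N\varepsilon^{-D}\mu_1\cdots\mu_l\,\tau^{\beta(N-h-l)}\le C^N\varepsilon^{-D}\prod_{i=1}^{N-h}\max\{\mu_i,\tau^\beta\}.$$
The at most $D_0$ factors with $i>N-D_0$ are bounded by $\max\{\mu_1,1\}$. Summing over the terms and comparing with $M^{-N}$ proves (3.5). $\square$

The natural unit for the count is
$$\nu(\varepsilon)=\min\{N\ge1:\mu_1\cdots\mu_N\le\varepsilon\}.$$

**Theorem 3.6.** *Let Assumptions 2.1, 2.2, 3.1, and 3.2 hold, and write $\Lambda=\log(1/\varepsilon)$. The iterates of Algorithm 1 converge to the first-order critical point $x_*$, and for all small $\varepsilon$,*
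$$N(\varepsilon)\le C\sum_{0\le l\le\log_2\Lambda}\nu\big(\varepsilon^{2^{-l}}\big). \tag{3.7}$$
*Moreover, the following statements hold as $\varepsilon\to0$.*

i) *In all cases, $N(\varepsilon)=o(\Lambda)$.*

ii) *If $\mu_i=O(i^{-a})$ with $a>0$, then*
$$N(\varepsilon)\le(1+o(1))\,\frac Da\,\frac{\Lambda}{\log\Lambda}.$$

iii) *If $\mu_i=O(\exp(-bi^\kappa))$ with $b,\kappa>0$, then*
$$N(\varepsilon)\le(1+o(1))\Big(\frac{(1+\kappa)D\Lambda}{b}\Big)^{1/(1+\kappa)}.$$

iv) *If $T$ has finite rank, in particular if $\mathcal X=\mathbb R^n$, then $N(\varepsilon)=O(\log\Lambda)$.*

**Proof.** Convergence is Lemma 3.4. Let $N'(\varepsilon)$ be the number of snapshots with $\tau_j\ge\varepsilon$. It is finite by (2.8). By (2.6), there is a constant $C_0$ such that, for small $\varepsilon$,
$$N(\varepsilon)\le N'(\varepsilon/C_0)\le N'(\varepsilon^2).$$

We first count the snapshots with $\tau_j\in[\tau^2,\tau]$. Fix $i_0$ with $\mu_{i_0}\le K^{-2}$ and an integer $B$ with $\beta B/2\ge2D+1$. Let $\tau\le\bar\tau$ satisfy $\tau^\beta\le K^{-2}$, and put $t_i=\max\{\mu_i,\tau^\beta\}$. For $i>i_0$, we have $Kt_i\le t_i^{1/2}\le1$.

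The product of any $\nu(\tau)$ consecutive $t_i$ with indices above $i_0$ is at most $\tau^\beta$. Indeed, either one factor equals $\tau^\beta$, or all factors are singular values and their product is at most $\mu_1\cdots\mu_{\nu(\tau)}\le\tau$. If there were $N=D_0+i_0+B\nu(\tau)$ snapshots with tolerances in $[\tau^2,\tau]$, Lemma 3.5 would give
$$\tau^{2D}\le C\prod_{i=i_0+1}^{N-D_0}t_i^{1/2}\le C\tau^{\beta B/2}\le C\tau^{2D+1}.$$
This is impossible for $\tau\le\hat\tau$, where $\hat\tau\le\exp(-1)$ is a sufficiently small constant. Each such interval thus accounts for at most $C\nu(\tau)$ snapshots.

The intervals with $\tau=\varepsilon^{2^{-l}}\le\hat\tau$, $l\ge0$, cover $[\varepsilon^2,\hat\tau^2]$, and they all have $l\le\log_2\Lambda$. Since $N'(\hat\tau^2)$ is a constant, (3.7) holds even for $N'(\varepsilon^2)$.

For (i), note that $\mu_i\to0$ implies $\nu(\tau)\le\delta\log(1/\tau)+C_\delta$ on $(0,1)$ for every $\delta>0$. The sum in (3.7) is then at most $2\delta\Lambda+C_\delta(1+\log_2\Lambda)$. For (iv), use $\nu\le1+\operatorname{rank}T$.

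For (ii), fix $\delta>0$ and set
$$N=\Big\lceil\frac{(1+\delta)D\Lambda}{a\log\Lambda}\Big\rceil,\qquad\tau=N^{-a/\beta}.$$
Then $\max\{\mu_i,\tau^\beta\}\le Ci^{-a}$ for $i\le N$. If $N$ snapshots had tolerances in $[\varepsilon/C_0,\tau]$, taking logarithms in (3.5) would give
$$-D\Lambda-C\le CN-a\log((N-D_0)!)=-(1+\delta+o(1))D\Lambda.$$
This is false for small $\varepsilon$. Hence $N'(\varepsilon/C_0)\le N+N'(\tau)$. The proof of (i) gives $N'(\tau)=o(\log N)$, and $\delta$ is arbitrary.

For (iii), set
$$N=\Big\lceil\Big(\frac{(1+\delta)(1+\kappa)D\Lambda}{b}\Big)^{1/(1+\kappa)}\Big\rceil,\qquad\tau=\exp(-bN^\kappa/\beta).$$
Now $\max\{\mu_i,\tau^\beta\}\le C\exp(-bi^\kappa)$ for $i\le N$. The existence of $N$ snapshots with tolerances in $[\varepsilon/C_0,\tau]$ would imply
$$-D\Lambda-C\le CN-b\sum_{i=1}^{N-D_0}i^\kappa=-(1+\delta+o(1))D\Lambda,$$
which is again false. Finally, $\nu(u)\le C\log^{1/(1+\kappa)}(1/u)$ for $u\le\exp(-1)$. The bound (3.7) for $N'$ therefore gives $N'(\tau)\le CN^{\kappa/(1+\kappa)}=o(N)$. $\square$

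The same bounds hold with a computable stopping rule. Replace the test in Step 2 by $\pi+e\le\varepsilon$. The returned point then satisfies $\chi\le C\varepsilon$ by (2.4). Cases (a)–(c) in the proof of Lemma 2.5 show that every requested tolerance is at least $\varepsilon/C$. So the stopped run uses at most $N'(\varepsilon/C)$ snapshots, which is the quantity estimated above.

### 3.3 A Lower Bound

Consider any deterministic method that chooses $\xi_j$ from complete knowledge of the models after $0,\dots,j-1$ snapshots. Computations with the models are free. A point returned after $N$ snapshots is regarded as $\xi_{N+1}$.

The proof below adapts the resisting oracle technique of Nemirovsky and Yudin [21]. The additional requirement here is that every model must satisfy the error bounds on the whole space.

**Theorem 3.7.** *Let $1\ge\mu_1\ge\mu_2\ge\dots>0$ tend to zero, let $\mathcal X=\mathcal Z=\ell^2$, and let $z(x)=Tx$ with $T=\operatorname{diag}(\mu_i)$. For every deterministic method, there are a quadratic $f$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $\|\nabla f(0)\|\le1$, and models satisfying Assumptions 2.1 and 3.1 with $M=1$, such that*
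$$\|\nabla f(\xi_j)\|\ge\tfrac12\,4^{-j}\prod_{i=0}^j\mu_{3i+1}^2\qquad\text{for all }j\ge1. \tag{3.8}$$
*In particular, for all small $\varepsilon$, the method needs at least $\nu(\varepsilon)/3-2$ snapshots to return a point with $\|\nabla f\|\le\varepsilon$.*

**Proof.** Let $u_0$ be the first coordinate vector. After $\xi_j$ has been chosen, select a unit vector $u_j$, supported on the first $3j+1$ coordinates, that is orthogonal to the $3j$ vectors
$$T\xi_1,\dots,T\xi_j,\qquad u_0,\dots,u_{j-1},\qquad T^2u_0,\dots,T^2u_{j-1}.$$
Put $a_i(x)=\langle u_i,Tx\rangle$. The model after $j\ge0$ snapshots is
$$f^{(j)}(x)=\tfrac12\|x\|^2-a_0(x)-\tfrac14\sum_{i=1}^ja_{i-1}(x)a_i(x),$$
with $g=\nabla f^{(j)}$ and $e(x)=\operatorname{dist}(Tx,V_j)$. It involves only vectors that have already been selected. Define $f$ by the same formula with the infinite sum.

The $u_i$ are orthonormal and $\|T\|\le1$. This gives the bounds on $\nabla^2f$ and $\nabla f(0)$. For $i\ge j$, we have $u_i\perp V_j$, so Bessel's inequality yields $\sum_{i\ge j}a_i(x)^2\le e(x)^2$. Hence
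$$|f-f^{(j)}|\le e^2/4,\qquad\|\nabla f-\nabla f^{(j)}\|\le e/2,$$
and the models are admissible.

Let $t_i=\|Tu_i\|\in[\mu_{3i+1},1]$ and $v_i=Tu_i/t_i$. The $v_i$ are orthonormal. The operator $Q=I-\nabla^2f$ has norm at most $\frac12$ and satisfies
$$Qv_i=\tfrac14t_i(t_{i-1}v_{i-1}+t_{i+1}v_{i+1}),$$
where the first term is absent for $i=0$. The minimizer of $f$ is $x_*=\sum_{l\ge0}Q^l(t_0v_0)$. All coefficients in this series are nonnegative. Keeping only $l=j$ gives
$$\langle v_j,x_*\rangle\ge t_0\prod_{i=1}^j\frac{t_{i-1}t_i}{4}\ge4^{-j}\prod_{i=0}^jt_i^2.$$
Since $\langle v_j,\xi_j\rangle=0$ and $\|\nabla f(\xi_j)\|\ge\frac12\|\xi_j-x_*\|$, (3.8) follows.

For large $j$, we have $\prod_{i=0}^j\mu_{3i+3}\le\frac124^{-j}$, so the right side of (3.8) is at least $\mu_1\cdots\mu_{3j+3}$. For small $\varepsilon$, the inequality $\|\nabla f(\xi_j)\|\le\varepsilon$ forces $j$ to be large, and hence $3j+3\ge\nu(\varepsilon)$. Take $j=N+1$. $\square$

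The lower bound holds for any number $m$ of constraints: append $m$ variables, constrain them to be zero, and model these constraints exactly.

For $\mu_i=i^{-a}$, inequality (3.8) requires at least
$$(1-o(1))\frac{\Lambda}{2a\log\Lambda}$$
snapshots. For $\mu_i=\exp(-bi^\kappa)$, it requires at least
$$(1-o(1))\Big(\frac{(1+\kappa)\Lambda}{2\cdot3^\kappa b}\Big)^{1/(1+\kappa)}.$$
Thus the orders in Theorem 3.6(ii) and (iii) cannot be improved, even for strongly convex quadratic problems. If $D=1$, the leading constants exceed these lower bounds by the factors $2$ and $(2\cdot3^\kappa)^{1/(1+\kappa)}<3$.

More generally, suppose that $\nu(\varepsilon^2)\ge q\,\nu(\varepsilon)$ for some $q>1$ and all small $\varepsilon$. Then the sum in (3.7) is $O(\nu(\varepsilon))$, and Theorem 3.7 again shows that the order is optimal.

## 4 Application to Reduced Order Models

### 4.1 Construction of the Models

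Consider (1.2) with states in a Hilbert space $Y$, which we identify with its dual. Let $y(\cdot)$ be a $C^1$ solution branch. Write $F_0=\widehat f$ and $F_i=\widehat c_i$ for $1\le i\le m$. The adjoints $p_i(x)$ solve
$$R_y(y(x),x)^*p_i=\nabla_yF_i(y(x),x),$$
and the gradient of $x\mapsto F_i(y(x),x)$ is $\nabla_xF_i-R_x^*p_i$. We take
$$z(x)=(y(x),p_0(x),\dots,p_m(x))\in Y^{m+2}.$$
A snapshot costs one state solve and $m+1$ adjoint solves, whatever the dimension of $\mathcal X$.

**Assumptions 4.1.** There are $r>0$ and closed bounded convex sets $U_x\subset Y$, each containing the ball of radius $r$ around $y(x)$, such that the following hold uniformly in $x\in\Omega$.

i) The first derivatives of $R$ and $F_i$ at $(v,x)$ are bounded and Lipschitz continuous in $v\in U_x$.

ii) For $v\in U_x$, the operator $R_y(v,x)$ is invertible, $\|R_y(v,x)^{-1}\|\le C$, and $\|v-y(x)\|\le C\|R(v,x)\|$.

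Given (i), condition (ii) holds on small balls around a uniformly nonsingular branch. It also holds if $R(\cdot,x)$ is uniformly strongly monotone.

Let $\mathcal V\subset Y$ be spanned by all components of the snapshots computed so far. The minimum residual ROM chooses $\hat y\in\mathcal V\cap U_x$ to minimize $\|R(\hat y,x)\|$. It then chooses $\hat p_i\in\mathcal V$ to minimize the corresponding term in
$$e(x)=\|R(\hat y,x)\|+\sum_{i=0}^m\|R_y(\hat y,x)^*\hat p_i-\nabla_yF_i(\hat y,x)\|.$$
The restriction to $U_x$ expresses that the reduced solver follows the correct branch. If $\mathcal V\cap U_x$ is empty, we set $e(x)=\infty$. The model values and gradients are
$$F_i(\hat y,x)-\langle\hat p_i,R(\hat y,x)\rangle\qquad\text{and}\qquad\nabla_xF_i(\hat y,x)-R_x(\hat y,x)^*\hat p_i. \tag{4.1}$$
The correction of the value by the adjoint-weighted residual, and its second-order accuracy, are classical; see [3], and [16] for ROM-based optimization.

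**Lemma 4.2.** *Under Assumptions 4.1, these models satisfy Assumptions 2.1 and 3.1.*

**Proof.** We suppress $x$. Let $e\le1$. Then $\|\hat y-y\|\le Ce$. The adjoints $p_i$ are bounded, and $R_y(v)^*p_i-\nabla_yF_i(v)$ vanishes at $v=y$. Hence
$$\|R_y(\hat y)^*p_i-\nabla_yF_i(\hat y)\|\le C\|\hat y-y\|. \tag{4.2}$$
Subtracting the residual of $\hat p_i$ and inverting $R_y(\hat y)^*$ gives $\|\hat p_i-p_i\|\le Ce$. The derivative bound in (2.1) follows.

The function $v\mapsto F_i(v)-\langle p_i,R(v)\rangle$ has value $F_i(y)$ and gradient zero at $y$. Its value at $\hat y$ is therefore within $Ce^2$ of $F_i(y)$. It differs from the model value in (4.1) by at most $\|\hat p_i-p_i\|\,\|R(\hat y)\|\le Ce^2$. This proves (2.1).

Next, let $\delta=\operatorname{dist}(z(x),V_j)$. Each component of $z(x)$ lies within $\delta$ of $\mathcal V$. If $\delta>r$, then $\min\{1,e\}\le\delta/r$. Otherwise the orthogonal projection of $y$ onto $\mathcal V$ lies in $U_x$. Minimality gives $\|R(\hat y)\|\le C\delta$, and so $\|\hat y-y\|\le C\delta$. Comparing $\hat p_i$ with the projection of $p_i$ and using (4.2) bounds each adjoint residual by $C\delta$. Thus $e\le C\delta$. $\square$

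The proof also covers any Galerkin ROM for which $\hat y\in U_x$ and $\|\hat y-y\|+\sum_i\|\hat p_i-p_i\|\le C\delta$. In that case the correction in (4.1) vanishes, and the models have the form used in [11].

### 4.2 Control Problems

For regularized control problems, Assumptions 3.2 follow from the structure of the problem.

**Corollary 4.3.** *Let*
$$R(y,x)=R_0(y)-Ex,\qquad\widehat f(y,x)=J(y)+\tfrac\omega2\|x\|^2,\qquad\widehat c=\widehat c(y),$$
*where $\omega>0$, $E:\mathcal X\to Y$ is linear and compact, and $R_0,J,\widehat c$ are analytic. Let Assumptions 2.2 and 4.1 hold. Suppose that the iterates satisfy $\chi(x_k)>0$ and that their closure lies in $\Omega$. Then the conclusions of Theorem 3.6 hold for the minimum residual ROM, and $\mu_i$ is at most a constant times the $i$th singular value of $E$.*

**Proof.** Here $\nabla f=\omega x+E^*p_0$ and $\nabla c_i=E^*p_i$. By Lemma 4.2 and Theorem 2.6,
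$$\omega x_k+E^*\Big(p_0(x_k)-\sum_{i=1}^m(\lambda_k)_i\,p_i(x_k)\Big)\to0.$$
The expression in parentheses is bounded and $E^*$ is compact. So the iterates have an accumulation point $x_*\in\Omega$.

The analytic implicit function theorem shows that $z,f,c$ are analytic. The Hessian $\nabla^2_{xx}\mathcal L$ is $\omega I$ plus $E^*$ times a bounded operator, and is therefore Fredholm. Finally, $y'(x_*)=R_0'(y(x_*))^{-1}E$, and the adjoints depend on $x$ only through $y$. Thus $T$ is a bounded operator times $E$, and Assumptions 3.2 hold with case (b). $\square$

As an example, consider
$$-\Delta y+y+y^3=0\ \text{ in }\mathcal D,\qquad\partial_ny=x\ \text{ on }\partial\mathcal D,$$
on a smooth bounded planar domain $\mathcal D$. Let $Y=H^1(\mathcal D)$, let $\Omega$ be a ball in $L^2(\partial\mathcal D)$, and take $J(y)=\frac12\|y-y_d\|_{L^2}^2$ and $\widehat c(y)=\|y\|^2_{L^2}-T_d$. The operator $R_0$ is polynomial and strongly monotone, so Assumptions 4.1 hold with a large ball $U_x$.

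The operator $E$ is the adjoint of the trace map. The trace map factors through the embedding $H^{1/2}(\partial\mathcal D)\subset L^2(\partial\mathcal D)$, whose singular values are $O(i^{-1/2})$. Every run that meets the remaining hypotheses of Corollary 4.3 therefore converges and satisfies
$$N(\varepsilon)\le(2D+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
No second-order sufficient condition is required.

The discretized Boussinesq problem in [11] has polynomial $R,\widehat f,\widehat c$ and finitely many controls. If Assumptions 2.2 and 4.1 hold and the iterates accumulate in $\Omega$, then Theorem 3.6(iv) gives $N(\varepsilon)=O(\log\log(1/\varepsilon))$.

## 5 Conclusions

We have strengthened the convergence theorem of [11] by changing when models are refined. The modified $\ell_1$-merit function SQP method converges without smoothness of the models and without an assumed bound on the refinement loop. With snapshot-based models, its iterates converge and it needs only $o(\log(1/\varepsilon))$ full order solves. This holds for infinite-dimensional controls and for degenerate analytic problems. For algebraically or exponentially decaying singular values, the count has the order that is unavoidable already for quadratic problems.

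The snapshot bounds are asymptotic and, like the result in [11], rely on a constraint qualification. They do not include the cost of solving the ROM or evaluating residual norms. We have not shown that the factor $D$ is necessary at degenerate limits, and Theorem 3.7 does not address the finite rank case. Closing the remaining gap in the leading constants, and allowing inexact snapshots, are natural next steps.
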